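# The Price of Reliability and Uniform Recovery in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-profile guarantees for sparse phase retrieval concern one $k$-sparse signal $x\in\mathbb C^n$, fixed before the measurements are drawn, and allow a failure probability $n^{-c}$. We remove both restrictions. Let $1/s(p)$ be the fraction of energy in the $p$ largest entries of $x$, and let $1/\sigma(q)$ be the fraction in the $q$ largest entries of $xx^*$. A tuning-free polynomial-time algorithm fails with probability at most $n^{-\tau}$ given $O(\max\{\max_{p\le k}ps^2(p),\,\tau\sigma(\tau)\}\log n)$ Gaussian measurements. This improves the main theorem of Xu, Zhang and Wang in both sample size and probability. With $O(k\sigma(k)\log n)$ measurements, one matrix serves all signals simultaneously, and $O(k\sigma(\ell k)\log n)$ measurements suffice in time $n^{O(\ell)}$. In particular, all signals with $s(\lceil\sqrt k\rceil)=O(1)$ are recovered from one matrix with $O(k\log n)$ rows. Lower bounds for functions of low coordinate degree match the terms involving $\sigma$.

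**Index Terms:** Sparse phase retrieval, sample complexity, uniform recovery, error exponent, low-degree lower bound.

## I. Introduction

Detectors in optics and crystallography record the strength of a wave but not its phase. Sparse phase retrieval models this situation. One seeks a nonzero $k$-sparse vector $x\in\mathbb C^n$ from

$$y_i=|a_i^*x|,\qquad i=1,\dots,m,$$

where the rows $a_i^*$ of the matrix $A$ are independent standard complex Gaussian vectors. If computation is free, $O(k\log n)$ measurements suffice. They do so for all signals at once, with failure probability $e^{-cm}$ [1].

Polynomial-time methods usually consist of an initialization followed by a local refinement. The initialization is the bottleneck, and its classical analysis needs order $k^2\log n$ measurements [2]. Better bounds are known in terms of the structure function

$$s(p)=\frac{\|x\|^2}{\sum_{j\le p}|x_{(j)}|^2},\qquad |x_{(1)}|\ge|x_{(2)}|\ge\cdots .$$

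The works [3]–[5] reduced the requirement to order $ks(1)\log n$. Xu, Zhang and Wang [6, Theorem 1] then showed that their algorithm gESP reaches any constant relative error, with probability $1-n^{-c}$, once

$$m\gtrsim\min_{p\le k}\max\{p^2s^2(p),\,ks(p)\}\log n. \tag{1}$$

This has the optimal order $k\log n$ exactly when $s(\lceil\sqrt k\rceil)=O(1)$. For the related problem of sparse PCA, Xu, Wang and Eldar [7] later obtained the smaller sample size $\Gamma\log n$, where

$$\Gamma=\max_{p\le k}ps^2(p).$$

Leading constants for diagonal screening are studied in [8].

The guarantees of [6]–[8] have polynomially small failure probability and apply to one signal chosen independently of the data. A sensing device, however, is built once and used on many signals. Uniform guarantees for efficient algorithms have been much more expensive. For instance, Chen and Maleki [9] prove uniform instance optimality, a stronger property, from $\tilde O(k^3)$ real measurements.

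We show that reliability and uniformity are both governed by the structure function $\sigma$ of the lifted matrix $xx^*$:

| Guarantee | Order of $m/\log n$ | Time |
|---|---|---|
| One signal, failure probability $n^{-\tau}$ | $\max\{\Gamma,\tau\sigma(\tau)\}$ | $O(mn^2)$ |
| All signals simultaneously | $k\sigma(k)$ | $O(mn^2)$ |
| All signals simultaneously | $k\sigma(\ell k)$ | $O(mn^2)+n^{O(\ell)}$ |

The case $\tau=1$ already implies (1). It is the phase retrieval counterpart of [7], and we claim no novelty for $\Gamma$. Our contributions are the dependence on $\tau$, the uniform bounds, and a low-degree converse for both. The converse indicates that the condition $s(\lceil\sqrt k\rceil)=O(1)$ of [6], although unnecessary for a fixed signal, is precisely the condition for efficient *uniform* recovery from $O(k\log n)$ measurements.

Section II describes the algorithms and Section III states the results. Section IV discusses sharpness and gives examples. Section V proves the theorems from propositions established in the appendices, and Section VI concludes.

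## II. Algorithms

Throughout, $n\ge2$, logarithms are natural, and $c,C>0$ are absolute constants unless a subscript shows a dependence. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The operator $H_r$ keeps the $r$ entries of largest modulus of a vector or matrix and sets the rest to zero. Ties are broken by index, column by column for matrices.

### A. Prior work

We use a centered form of the exponential spectrum of [5], [10]:

$$Z=\frac1m\sum_{i=1}^m\bigl(2-4e^{-y_i^2/\lambda^2}\bigr)(a_ia_i^*-I),\qquad \lambda^2=\frac1m\sum_{i=1}^m y_i^2 .$$

It approximates $xx^*/\|x\|^2$. The gESP algorithm selects $p$ large diagonal entries, computes an eigenvector on them, and multiplies it by the spectrum to estimate the support. The algorithm of [7] also starts from the diagonal, but enlarges the support gradually. Both follow a single trajectory, so an atypical diagonal can mislead them.

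### B. Lifted Exponential Spectral Pursuit

We threshold all entries of $Z$, in the spirit of covariance thresholding [11], [12], and use every surviving column as a seed. The analysis then needs to control only the *total* noise in the retained entries. Most seeds may be bad, but one must be good. Each seed is expanded by truncated power steps [13], with a growing support as in [7].

**Algorithm 1 (Lifted Exponential Spectral Pursuit).**

**Input:** $A$, $y$, $k$. Perform Steps 1–3 for each $q\in\{1,2,4,\dots\}$ with $q\le k^2$.

- **Step 1:** Set $B=H_q(Z)$.
- **Step 2:** Take each nonzero column of $B$, normalized, as a seed $u$, and set $r=\min\{q,k\}$.
- **Step 3:** For each seed, update $u\leftarrow H_r(Zu)/\|H_r(Zu)\|$. While $r<k$, set $r\leftarrow\min\{2r,k\}$ and update $u$ again. The final $u$ is a candidate. Discard any run that meets the zero vector.
- **Step 4:** Let $\hat u$ maximize $u^*Zu$ over all candidates from all $q$.

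**Output:** $z=\lambda\hat u$.

For $m\ge k\log n$, the cost is dominated by the $O(mn^2)$ operations needed to form $Z$.

The *block variant* with parameter $\ell\le k$ trades time for samples by a limited exhaustive search, an idea used for sparse PCA in [14], [15]. Let $\mathcal N_\ell$ consist of the normalizations of the nonzero $\ell$-sparse vectors whose entries have integer real and imaginary parts in $[-n,n]$. Then $|\mathcal N_\ell|\le n^{6\ell}$. The seeds are the normalized nonzero vectors $H_j(Zv)$ with $v\in\mathcal N_\ell$ and $j\le2k$. Step 3 starts with $r=k$, and Step 4 is unchanged.

## III. Theoretical Analysis

### A. Preliminary

Put $\operatorname{dist}(z,x)=\min_{|\theta|=1}\|z-\theta x\|$. An output is *$\delta$-accurate* if $\operatorname{dist}(z,x)\le\delta\|x\|$. We set $s(p)=1$ for all $p\ge k$.

**Definition 1.** The *lifted structure function* of $x$ is

$$\sigma(q)=\frac{\|xx^*\|_F^2}{\|H_q(xx^*)\|_F^2},\qquad q=1,2,\dots$$

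**Lemma 1.**

1. The functions $s(p)$ and $\sigma(q)$ are nonincreasing, while $ps(p)$ and $q\sigma(q)$ are nondecreasing. Hence $ps(p)\le k$ for $p\le k$, and $q\sigma(q)\le k^2$ for $q\le k^2$.
2. We have $\sigma(pp')\le s(p)s(p')$ and $\sigma(q)\ge\max\{s^2(q),\tfrac12s(\lceil\sqrt q\rceil)\}$.
3. If two signals satisfy $s'\le Ks$ pointwise, then $\sigma'\le K^2\sigma$ pointwise.

In particular, $k\le\Gamma\le k\sigma(k)\le k^2$.

### B. Theoretical results for sample complexity

**Theorem 1 (Reliability).** *Let $0<\delta<1$, let $x$ be fixed, and let $1\le\tau\le k^2$ be an integer. If*

$$m\ge C_\delta\max\{\Gamma,\ \tau\sigma(\tau)\}\log n,$$

*then Algorithm 1 is $\delta$-accurate with probability at least $1-n^{-\tau}$.*

The algorithm knows neither $\tau$ nor the profile. At the sample size of [6], we obtain the following.

**Corollary 1.** *If $m\ge C_\delta\max\{p^2s^2(p),ks(p)\}\log n$ for some $p\le k$, then Algorithm 1 fails to be $\delta$-accurate with probability at most $n^{-\max\{p^2,\lfloor k/s(p)\rfloor\}}$.*

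**Theorem 2 (Uniform recovery).** *Let $0<\delta<1$ and $1\le\ell\le k$. With probability at least $1-n^{-k}$ over $A$, the block variant is $\delta$-accurate simultaneously for every nonzero $k$-sparse $x$ whose lifted structure function satisfies*

$$m\ge C_\delta\,k\,\sigma(\ell k)\log n.$$

*For $\ell=1$, the same holds for Algorithm 1.*

**Corollary 2.** *Let $b\ge1$ and $m\ge C_\delta b^2k\log n$. With probability at least $1-n^{-k}$, Algorithm 1 is $\delta$-accurate for all nonzero $k$-sparse signals with $s(\lceil\sqrt k\rceil)\le b$.*

The dependence on $\delta$ can be removed by a refinement that reuses the measurements.

**Corollary 3.** *Take $\delta=10^{-4}$ in any of the results above, and apply iteration (3) below $t$ times to the output. With at most twice the stated failure probability, the result is $2^{-t}$-accurate for all $t$ and all signals covered by the statement. Each iteration solves one second-order cone program.*

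### C. A converse

A function of $(A,y)$ has *column degree* at most $D$ if it is a sum of functions, each depending on $y$ and on at most $D$ columns of $A$. The summands must be square-integrable under the null law $P_0$, in which $A$ is Gaussian and the $y_i$ are moduli of independent standard complex Gaussians, independent of $A$. This is a form of coordinate degree [16], [17]. It includes all polynomials of degree $D$ in $A$ and $\bar A$.

Call a unit $k$-sparse vector *$\epsilon$-flat* if $x=u+w$ with disjoint supports, where $\|u\|\le\epsilon$ and $w$ has at least $k/2$ nonzero entries, all of the same modulus. The part $u$ is arbitrary, and its entries can be far larger than those of $w$. Let $\mathcal O(x)$ be the set of unit vectors with the same structure function as $x$.

**Theorem 3.** *Let $n\ge k^3$, $1\le D\le k/40$ and $m\ge Ck\log n$. Let $x$ be $\epsilon$-flat, in one of two settings:*

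- *(I) $\epsilon=1/(200\log k)$ and $\omega(q)=\sigma(q)$;*
- *(II) $\epsilon=1/20$ and $\omega(q)=s(\lceil\sqrt q\rceil)$.*

*Suppose that a decoder $\Psi$ satisfies one of the following.*

- *(a) For some integer $1\le\tau\le k$, it is $\frac14$-accurate with probability at least $1-n^{-\tau}$ on each fixed signal in $\mathcal O(x)$, and $m\le c\,\tau\omega(\tau)D^{-1}\log n$.*
- *(b) With probability at least $\frac12$, it is $\frac14$-accurate on all of $\mathcal O(x)$ simultaneously, and $m\le c\,k\,\omega(Dk)\log n$.*

*Then there is a law $P$ of $(A,y)$, not depending on $\Psi$, such that every $f$ of column degree at most $D$ satisfies*

$$|\mathbb E_Pf-\mathbb E_{P_0}f|\le Cn^{-1/8}\sqrt{\operatorname{Var}_{P_0}f}. \tag{2}$$

*Nevertheless, one call to $\Psi$ and $O(mn^2)$ further operations give a test that accepts with probability at least $\frac12-Cn^{-1/8}$ under $P$ and at most $n^{-k}$ under $P_0$.*

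**Remark 1.** Theorem 3 is unconditional. Reading it as a lower bound on running time requires the low-degree heuristic [16], [18], under which (2) with $D\to\infty$ excludes polynomial-time tests. That heuristic is unproved. It can fail in noiseless problems, where lattice methods exploit discrete signals [19]. The signal under $P$ has continuous random phases, but we present the computational interpretation only as evidence.

## IV. Discussion

### A. Sharpness of the conditions

In setting (I), the thresholds $\tau\sigma(\tau)\log n$ for $\tau\le k$ and $k\sigma(Dk)\log n$ match the terms of Theorems 1 and 2 up to constants. The first match is for bounded $D$. In the second, $D$ plays the role of $\ell$.

Flatness is a mild restriction on the profile. Given any unit $k$-sparse $x$, set

$$x^\circ=\epsilon H_{\lfloor k/2\rfloor}(x)+w,$$

where $w$ is constant on $\lceil k/2\rceil$ other coordinates and $\|x^\circ\|=1$. Then $x^\circ$ is $\epsilon$-flat. Since $1/s(p)\ge p/k$ for $p\le k$, Lemma 1 gives

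$$s/3\le s^\circ\le3\epsilon^{-2}s,\qquad \sigma/9\le\sigma^\circ\le9\epsilon^{-4}\sigma .$$

Every structure function is therefore within a factor $O(\log^2k)$ of one covered by (I), and within a constant factor of one covered by (II).

Now suppose that $s(\lceil\sqrt k\rceil)\to\infty$. Lemma 1 gives $s(\lceil\sqrt{Dk}\rceil)\ge s(\lceil\sqrt k\rceil)/\lceil\sqrt D\rceil$. Thus, for $m=O(k\log n)$, setting (II) applies to $x^\circ$ with $D\to\infty$. In the sense of Remark 1, and up to constant factors in the profile, the class in Corollary 2 cannot be enlarged.

### B. Comparison with earlier bounds

**Example 1.** Let $|x_{(j)}|^2\propto j^{-1/2}$ for $j\le k$. Then $s(p)\asymp\sqrt{k/p}$, so $\Gamma\asymp k$, whereas (1) has order $k^{4/3}\log n$.

For $N\le k$, there are $\Theta(N\log 2N)$ pairs with $jl\le N$, and the sum of $(jl)^{-1/2}$ over them is $\Theta(\sqrt N\log 2N)$. Hence

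$$\tau\sigma(\tau)\asymp k\sqrt{\tau/\log 2\tau},\qquad \tau\le k .$$

For instance, $O(k^{5/4}\log n)$ measurements, polynomially fewer than (1), already give failure probability $n^{-\sqrt k}$.

For the corresponding $x^\circ$ in setting (I), one fixed signal can be recovered from $O(k\log^4k\log n)$ measurements. The uniform threshold $k\sigma^\circ(k)\log n$ is at least $ck^{3/2}\log n/\sqrt{\log k}$. In the sense of Remark 1, uniformity thus costs a polynomial factor computationally, although it is free information-theoretically.

**Example 2.** Let $k$ be a fourth power. Give $k^{1/4}$ entries squared modulus $k^{-1/2}$, the next $k^{3/4}$ entries squared modulus $k^{-3/4}$, and the rest of the support squared modulus $k^{-1}$. Both $ks(1)$ and $ks^2(\sqrt k)$, the fixed-signal rates of [5] and [6, Corollary 2], have order $k^{3/2}$. In contrast,

$$k\sigma(k)\le k\,s(k^{1/4})\,s(k^{3/4})=O(k^{5/4}),$$

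and this rate is uniform. The gain comes from an off-diagonal rectangle of $xx^*$.

## V. Proof

By homogeneity we take $\|x\|=1$. All randomness in the analysis of the initialization is contained in the next lemma. No sample splitting is used.

**Lemma 2.** *Let $0<\eta\le1/49$, let $q\ge1$ be an integer, and let $\max\{q,k\}\le M\le2n^2$. Let $\mathcal X$ consist of one unit $k$-sparse vector or, if $q\ge k/2$, of all of them. Fix a family $\mathcal V$ of at most $n^{6q}$ matrices with $n$ rows and orthonormal columns. If $m\ge C_\eta M\log n$, then with probability at least $1-n^{-2q}$ every $x\in\mathcal X$ satisfies:*

- *(E0) $|\lambda^2-1|\le\eta$, and $Z=\beta xx^*+W$ with $8/9\le\beta\le1$;*
- *(E1) $\|H_q(WV)\|_F\le\eta\sqrt{q/M}$ for all $V\in\mathcal V$;*
- *(E2) $|v^*Wu|\le\eta\sqrt{r/M}$ for all integers $q\le r\le M$ and all $r$-sparse unit vectors $u,v$.*

The four steps are analyzed deterministically under (E0)–(E2). In Propositions 1–3 we also assume that $I\in\mathcal V$ and $M\ge\max\{\Gamma,q\sigma(q)\}$.

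**Proposition 1 (Step 1).** *The matrix $B=H_q(Z)$ is nonzero, and $|x^*Bx|\ge\|B\|_F/(2\sqrt{\sigma(q)})$.*

**Proposition 2 (Step 2).** *Some seed obtained from $B$ satisfies $|x^*u|\ge\frac12\sqrt{s(q)/\sigma(q)}$.*

**Proposition 3 (Step 3).** *That seed produces a candidate with $|x^*u|\ge1-8\eta$.*

**Proposition 4 (Step 4).** *If some candidate has $|x^*u|\ge1-9\eta$, then $\operatorname{dist}(z,x)\le7\sqrt\eta$.*

The refinement is a sparse variant of the prox-linear method [20]. With $K=10^6k$, define

$$J_z(h)=\frac1m\sum_i\bigl|a_i^*(zz^*+zh^*+hz^*)a_i-y_i^2\bigr|+|\operatorname{Im}z^*h|+\frac{\|z\|\,\|h\|_1}{\sqrt K},$$

$$z^+=H_k(z+\hat h),\qquad \hat h\in\arg\min_hJ_z(h). \tag{3}$$

**Proposition 5.** *Suppose that*

$$0.12\|X\|_F\le\frac1m\sum_i|a_i^*Xa_i|\le2.45\|X\|_F \tag{4}$$

*for all Hermitian $X$ of rank at most two with at most $K+k$ nonzero rows. If $x,z$ are $k$-sparse and $\operatorname{dist}(z,x)\le10^{-4}\|x\|$, then $\operatorname{dist}(z^+,x)\le\frac12\operatorname{dist}(z,x)$.*

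For the converse, we perturb the law of a measurement vector so as to hide the $q$ largest entries of $xx^*$. Hiding a spike by cancelling moments is a known device [15], [21]. Here we must also keep the measurements exact and the whole matrix statistically close to Gaussian. Let $\gamma$ be the standard complex Gaussian law, and let a subscript $S$ denote a marginal.

**Proposition 6.** *Let $k\ge40$, and let $x\in\mathbb C^k$ be as in (I) or (II). Let $1\le q\le k^2$ and $\mu=1/\omega(q)$. There is a law $\nu$ of $a\in\mathbb C^k$, under which $x^*a$ is standard complex Gaussian, such that for every $S\subseteq[k]$ of size $r\ge1$:*

1. *$\chi^2(\nu_S\,\|\,\gamma_S)\le C\mu r/k$.*
2. *If $r\le k/40$, the law of $(a_S,|x^*a|)$ has $\chi^2$-divergence at most $C\mu(r^2/q+r/k)$ from the product of $\gamma_S$ and the law of a standard complex Gaussian modulus.*

The lemmas and propositions are proved in the appendices. In the next two proofs, $\eta=\delta^2/49$.

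**Proof of Theorem 1.** Let $q$ be the power of two with $\tau/2<q\le\tau$, and put $M=\max\{\Gamma,\tau\sigma(\tau)\}$. By Lemma 1, $\max\{k,q\sigma(q)\}\le M\le k^2$. Apply Lemma 2 with $\mathcal X=\{x\}$ and $\mathcal V=\{I\}$, and then Propositions 1–4. The failure probability is at most $n^{-2q}\le n^{-\tau}$. ∎

**Proof of Theorem 2.** Put $M=\min\{m/(C_\eta\log n),2k^2\}$ and $C_\delta=2C_\eta$. Every signal covered by the theorem has $M\ge2k\sigma(\ell k)$, so we may assume $M\ge2k$. Let $\mathcal X$ contain all unit $k$-sparse vectors.

For Algorithm 1, choose the power of two with $k/2<q\le k$. Both $\Gamma$ and $q\sigma(q)$ are at most $k\sigma(k)\le M$. Lemma 2 and Propositions 1–4 give the claim.

For the block variant, apply Lemma 2 with $q=2k$. Let $\mathcal V$ consist of all matrices with $\lceil k/\ell\rceil$ disjointly supported columns from $\mathcal N_\ell$, so that $|\mathcal V|\le n^{12k}$.

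Given $x$, write $\sigma=\sigma(\ell k)$. Split the indices of its $k$ largest entries, in order, into blocks $T_1,T_2,\dots$ of size $\ell$, the last possibly smaller. Rounding $nx_{T_b}/\|x_{T_b}\|$ to Gaussian integers causes an error of at most $\sqrt{\ell/2}\le n/2$. So there is $v_b\in\mathcal N_\ell$, supported on $T_b$, with $|v_b^*x|\ge\|x_{T_b}\|/2$. If $x_{T_b}=0$, any such $v_b$ will do. With $V=[v_1,v_2,\dots]$ and $\xi=V^*x$, we have

$$ZV=\beta x\xi^*+WV,\qquad \|\xi\|\le1 .$$

By (7) in Appendix A, there are heights $k\ge q_1\ge\dots\ge q_k\ge0$ with $\sum_jq_j\le\ell k$ and $1/\sigma=\sum_j|x_{(j)}|^2/s(q_j)$. Put $Q_b=q_{(b-1)\ell+1}$. For $b\ge2$, this is at most the average height in the preceding block, so $\sum_bQ_b\le2k$. Therefore

$$\|H_{2k}(x\xi^*)\|_F^2\ge\sum_b\frac{|\xi_b|^2}{s(Q_b)}\ge\frac1{4\sigma}.$$

Let $B=H_{2k}(ZV)$. By (E1) and the thresholding lemma (Lemma 3 in Appendix A) with $\kappa=9\eta/4$, we have $B\ne0$ and $|x^*B\xi|\ge\|B\|_F/(4\sqrt\sigma)$. By Cauchy–Schwarz, some normalized column $u$ of $B$ has $|x^*u|\ge1/(4\sqrt\sigma)$. Column $b$ of $B$ equals $H_j(Zv_b)$ for some $j\le2k$, so $u$ is one of the seeds.

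Finally, $Zu=\beta(x^*u)x+Wu$, and (E2) gives $\|H_k(Wu)\|\le\eta/\sqrt\sigma$. Lemma 3 with $\kappa=9\eta/2$ yields a candidate with correlation at least $1-9\eta$. Proposition 4 completes the proof. ∎

**Proof of Corollaries 1–3.** Let $G=\max\{p^2s^2(p),ks(p)\}$. For $r\le p$, we have $rs^2(r)\le(rs(r))^2\le p^2s^2(p)$. For $p\le r\le k$, we have $rs^2(r)\le ks(p)$. Hence $\Gamma\le G$. For $\tau=\max\{p^2,\lfloor k/s(p)\rfloor\}$, Lemma 1 gives $\tau\sigma(\tau)\le\tau s^2(p)\le G$. This proves Corollary 1.

Corollary 2 follows from $\sigma(k)\le\sigma(\lfloor\sqrt k\rfloor^2)\le s^2(\lfloor\sqrt k\rfloor)\le4s^2(\lceil\sqrt k\rceil)$.

For Corollary 3, we use [1, Theorem 1.2]: if $m\ge Cr\log(en/r)$, then with probability at least $1-2e^{-cm}$, inequality (4) holds for all Hermitian matrices of rank at most two with at most $r$ nonzero rows. Take $r=\min\{n,K+k\}$ and iterate Proposition 5. ∎

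**Proof of Theorem 3.** Assume that $x$ is supported in $[k]$. Take $q=\tau$ in case (a) and $q=Dk$ in case (b). In both cases

$$m\mu\le c\min\{k,q/D\}\log n. \tag{5}$$

Extend the law $\nu$ of Proposition 6 to $\mathbb C^n$ by independent Gaussian coordinates. Let $\Pi$ be a uniformly random permutation matrix with independent uniform phases, and let $J$ be the image of $[k]$ under the permutation. Under $P$, the signal is $\Pi x\in\mathcal O(x)$. Given $\Pi$, the measurement vectors are independent copies of $\Pi a$ with $a\sim\nu$, and $y=|A\Pi x|$.

*Proof of (2).* Decompose each summand of $f$ orthogonally in the columns under $P_0$, conditionally on $y$, and collect terms. This gives $f=\sum_{|S|\le D}f_S$, where $f_S$ depends on $y$ and the columns in $S$, and has conditional mean zero in each of those columns. Moreover, $\sum_{S\ne\emptyset}\|f_S\|_{L^2(P_0)}^2\le\operatorname{Var}_{P_0}f$. The decomposition also holds $P$-almost surely, since Proposition 6 gives absolute continuity for $y$ together with any $D$ columns.

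The vector $y$ has the same law under $P$ and $P_0$, so $f_\emptyset$ does not contribute. If $S\not\subseteq J$, then $\mathbb E_P[f_S\mid\Pi]=0$. If $S\subseteq J$ and $|S|=r$, then Cauchy–Schwarz, Proposition 6 and (5) give, for small $c$,

$$|\mathbb E_P[f_S\mid\Pi]|\le\bigl(1+C\mu(r^2/q+r/k)\bigr)^{m/2}\|f_S\|_{L^2(P_0)}\le n^{r/24}\|f_S\|_{L^2(P_0)}.$$

Since $\Pr(S\subseteq J)\le(k/n)^r$, a second application of Cauchy–Schwarz reduces (2) to

$$\sum_{r\ge1}(k^2/n)^rn^{r/12}\le\sum_{r\ge1}n^{-r/4}\le Cn^{-1/4}. \tag{6}$$

*The matrix is nearly Gaussian.* Let $\psi_\Pi$ be the density of one measurement vector relative to $\gamma$. Take an independent copy $\Pi'$ and put $r=|J\cap J'|$. Conditioning on the shared coordinates and using Proposition 6 gives

$$\mathbb E_\gamma[\psi_\Pi\psi_{\Pi'}]\le1+C\mu r/k .$$

By (5), the $m$th power of this bound is at most $n^{r/12}$. An overlap of size $r$ has probability at most $(k^2/n)^r$. By (6), the law of $A$ under $P$ has $\chi^2$-divergence at most $Cn^{-1/4}$ from the Gaussian law. Its total variation distance from that law is thus at most $Cn^{-1/8}$.

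*The decoder succeeds under $P$.* In case (b), uniform success is an event on $A$ alone, so it has $P$-probability at least $\frac12-Cn^{-1/8}$. In case (a), Cauchy–Schwarz and (5) bound the failure probability given $\Pi$ by

$$\bigl((1+C\mu)^mn^{-\tau}\bigr)^{1/2}\le n^{-1/4}.$$

*The test.* Let $u$ be the normalization of $H_k(\Psi(A,y))$, and reject if that vector is zero. Accept if $u^*Zu\ge\frac12$.

Use the uniform event of Lemma 2 with $q=M=k$ and $\eta=1/49$. It depends only on $A$, so it has $P$-probability at least $1-Cn^{-1/8}$. Thresholding at most doubles the distance to a $k$-sparse vector. Hence a successful decoder gives $|u^*\Pi x|^2\ge\frac34$, and then $u^*Zu\ge\frac23-\eta>\frac12$.

The law $P_0$ is the model in dimension $n+1$ with signal $e_{n+1}$ and the last column hidden. In that model Lemma 2 gives $u^*Zu\le\eta$ for every $k$-sparse unit $u$ supported in $[n]$, except with probability at most $n^{-k}$. ∎

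## VI. Conclusion

The lifted structure function describes two tradeoffs in sparse phase retrieval. Its values below $k$ give the cost of reliability, and its values above $k$ give the exchange between samples and time in uniform recovery. The converse is limited to low column degree, $n\ge k^3$ and $\tau\le k$, and it does not address the term $\Gamma$. We have not optimized constants or carried out numerical experiments. It remains open to derive the same thresholds by reduction from a standard average-case problem.

## Appendix A. Basic Tools and Lemmas

We use Gaussian hypercontractivity [22, Ch. 5]: a real polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{d/2}\|f\|_{L^2}$ for $t\ge2$.

**Proof of Lemma 1.** The quantities $1/(ps(p))$ and $1/(q\sigma(q))$ are averages of the first terms of nonincreasing lists, and $s(k)=\sigma(k^2)=1$. This gives part 1.

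After sorting $x$, the largest entries of $xx^*$ can be chosen to form a *staircase*: a subset of $[k]^2$ whose rows and columns are initial segments. With $1/s(0)=0$, this means

$$\frac1{\sigma(q)}=\max\Bigl\{\sum_j\frac{|x_{(j)}|^2}{s(q_j)}:\ k\ge q_1\ge\dots\ge q_k\ge0,\ \sum_jq_j\le q\Bigr\}. \tag{7}$$

A rectangle gives $\sigma(pp')\le s(p)s(p')$. Each cell $(j,l)$ of a staircase with at most $q$ cells has $jl\le q$. Hence $j,l\le q$ and $\min\{j,l\}\le\sqrt q$, which gives the two lower bounds in part 2.

For part 3, evaluate the energy of the optimal staircase for $x$, and replace $x$ by $x'$ in one factor at a time. Each replacement loses at most a factor $K$. ∎

**Proof of Lemma 2.** For $v\in\mathbb C^n$, define

$$Z(v)=\frac1m\sum_i\bigl(2-4e^{-|a_i^*v|^2}\bigr)(a_ia_i^*-I),\qquad W(v)=Z(v)-\frac{4vv^*}{(1+\|v\|^2)^2}.$$

Unitary invariance and an integral against the exponential distribution show that $\mathbb EW(v)=0$.

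Fix $v$ and a matrix $X$ with $\|X\|_F=1$. The quadratic polynomial $\langle X,aa^*-I\rangle$ has $L^2$ norm one, so hypercontractivity bounds its subexponential norm by a constant. The weights are bounded by two. Bernstein's inequality [23, Theorem 2.8.1] therefore gives

$$\Pr\bigl(|\langle X,W(v)\rangle|>t\bigr)\le4e^{-cmt^2},\qquad 0<t\le1. \tag{8}$$

Put $t_r=\eta\sqrt{r/M}$. We use two families of test matrices.

- For (E1), at level $r=q$, take $X=BV^*$. Here $V\in\mathcal V$, and $B$ ranges over $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension at most $q$.
- For (E2), at level $r$, take $X=u'u^*$. Here $u,u'$ range over $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension at most $r$.

Level $r$ has at most $n^{Cr}$ test matrices, and passing to the nets loses at most a factor two.

Next take a $c\eta n^{-7}$-net of $\{\alpha x:x\in\mathcal X,\ 0\le\alpha\le2\}$. For either choice of $\mathcal X$, it has at most $(n/\eta)^{Cq}$ points. Apply (8) with $t=t_r/4$, and take a union bound over net points, levels and test matrices. For large $C_\eta$, except with probability $n^{-4q}$, the bounds (E1) and (E2) hold for $W(v)$ at every net point with half their stated right-hand sides.

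The map $v\mapsto W(v)$ is Lipschitz in Frobenius norm with constant $Y+\mathbb EY$, where

$$Y=\frac4m\sum_i\|a_i\|\bigl(\|a_i\|^2+\sqrt n\bigr).$$

Minkowski's inequality gives $\|Y\|_{L^{4q}}\le C(nq)^{3/2}$. By Markov's inequality and $q\le2n^2$, we have $Y+\mathbb EY\le Cn^6$ except with probability $n^{-4q}$. Moving off the net then costs at most $\eta/(3n)\le t_r/2$. So (E1) and (E2) hold for $W(\alpha x)$ for all $x\in\mathcal X$ and $0\le\alpha\le2$.

The same Bernstein and net argument, applied to $m^{-1}\sum_i(a_ia_i^*-I)$, gives $|\lambda^2-1|\le\eta$ for all unit $k$-sparse $x$, except with probability $n^{-4q}$. Finally, $Z=Z(x/\lambda)$. Thus (E0) holds with $W=W(x/\lambda)$ and $\beta=4\lambda^2/(1+\lambda^2)^2\in[8/9,1]$. The total failure probability is at most $3n^{-4q}\le n^{-2q}$. ∎

**Lemma 3.** *Let $f=\alpha v+e$ with $\alpha v\ne0$, and suppose that $\|H_r(e)\|\le\kappa|\alpha|\,\|H_r(v)\|$ with $\kappa<\frac12$. Then $u=H_r(f)/\|H_r(f)\|$ is well defined, and*

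$$|\langle u,v\rangle|\ge(1-2\kappa)\|H_r(v)\|.$$

*The same holds for matrices with the Frobenius norm.*

**Proof.** Restricting $f$ to the support of $H_r(v)$ shows that $\langle u,f\rangle=\|H_r(f)\|\ge(1-\kappa)|\alpha|\,\|H_r(v)\|$. Since $u$ is $r$-sparse, $|\langle u,e\rangle|\le\|H_r(e)\|$. Subtract the two bounds and divide by $|\alpha|$. ∎

## Appendix B. Proofs for Propositions 1–4

**Proposition 1.** We have $\|H_q(xx^*)\|_F=\sigma(q)^{-1/2}$, and (E1) gives $\|H_q(W)\|_F\le\eta\,\sigma(q)^{-1/2}$. Apply Lemma 3 with $\kappa=9\eta/8$. ∎

**Proposition 2.** Let $b_j$, $j\in T$, be the nonzero columns of $B$, so that $|T|\le q$. Put $\theta=\max_{j\in T}|x^*b_j|/\|b_j\|$. Then

$$|x^*Bx|\le\theta\sum_{j\in T}|x_j|\,\|b_j\|\le\theta\,\|x_T\|\,\|B\|_F\le\frac{\theta\|B\|_F}{\sqrt{s(q)}} .$$

Compare this with Proposition 1. ∎

**Proposition 3.** We show that after the update with budget $r$,

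$$|x^*u|\ge(1-8\eta)/\sqrt{s(r)}. \tag{9}$$

Each update applies Lemma 3 to $Zu=\alpha x+Wu$, where $\alpha=\beta x^*u$.

In the first update, the seed is $q$-sparse and $s(r)=s(q)$. Proposition 2 and (E2) give

$$|\alpha|\,\|H_r(x)\|\ge\frac4{9\sqrt{\sigma(q)}},\qquad \|H_r(Wu)\|\le\frac\eta{\sqrt{\sigma(q)}} .$$

In a later update, the budget changes from $r\ge q$ to $r'=\min\{2r,k\}$. By (9), (E2) and $M\ge rs^2(r)$,

$$|\alpha|\,\|H_{r'}(x)\|\ge\frac4{9s(r)},\qquad \|H_{r'}(Wu)\|\le\eta\sqrt{\frac{2r}M}\le\frac{\sqrt2\,\eta}{s(r)} .$$

In both cases Lemma 3 applies with $\kappa=4\eta$, which proves (9). The last budget is $k$, and $s(k)=1$. ∎

**Proposition 4.** By (E2) at level $\max\{q,k\}$, every candidate satisfies $|u^*Wu|\le\eta$. The maximality of $\hat u$ gives

$$|x^*\hat u|^2\ge(1-9\eta)^2-2\eta/\beta\ge1-21\eta .$$

Hence $\operatorname{dist}(\hat u,x)^2=2-2|x^*\hat u|\le42\eta$. Since $|\lambda-1|\le\eta$, we obtain $\operatorname{dist}(z,x)\le\eta+\sqrt{42\eta}\le7\sqrt\eta$. ∎

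## Appendix C. Proof for Proposition 5

Define the real seminorm

$$N(h)=\frac1m\sum_i|a_i^*(zh^*+hz^*)a_i|+|\operatorname{Im}z^*h| .$$

We have $\|zh^*+hz^*\|_F^2\ge2\|z\|^2\|h\|^2-2(\operatorname{Im}z^*h)^2$. So (4) gives, for $K$-sparse $h$,

$$\tfrac16\|z\|\,\|h\|\le N(h)\le6\|z\|\,\|h\| .$$

Split an arbitrary $h$ into blocks $h_0,h_1,\dots$ of $K$ entries, in decreasing order of modulus. Then $\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt K$ and $N(h_0)\le N(h)+\sum_{j\ge1}N(h_j)$. It follows that

$$\|z\|\,\|h\|\le37\bigl(N(h)+\|z\|\,\|h\|_1/\sqrt K\bigr). \tag{10}$$

Choose the phase of $x$ so that $z^*x\ge0$, and put $h_\star=x-z$ and $d=\|h_\star\|$. Then $\operatorname{Im}z^*h_\star=0$, and the $i$th residual at $h_\star$ is $-|a_i^*h_\star|^2$. Therefore

$$J_z(h_\star)\le2.45d^2+\|z\|\sqrt{2k/K}\,d .$$

For $h=\hat h-h_\star$, the bracket in (10) is at most $J_z(\hat h)+J_z(h_\star)\le2J_z(h_\star)$. Thus

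$$\|z+\hat h-x\|\le74\bigl(2.45d/\|z\|+\sqrt{2k/K}\bigr)d\le d/4 .$$

Applying $H_k$ at most doubles the distance to $x$. ∎

## Appendix D. Proof for Proposition 6

Write $x=u+w$, and put $F=\operatorname{supp}(w)$ and $U=[k]\setminus F$. Note that $\mu\ge k^{-2}$. Let $Q$ be the law under which $a\in\mathbb C^k$ and $g\in\mathbb C$ are independent standard complex Gaussians. In this appendix, $L^t$ norms and unmarked expectations refer to $Q$.

### 1) Hermite expansion

For $\|v\|<1$, set

$$L_v(a,g)=\frac1{1-\|v\|^2}\exp\Bigl(|g|^2-\frac{|g-v^*a|^2}{1-\|v\|^2}\Bigr).$$

This is the $Q$-density of the jointly Gaussian pair with standard marginals and $a\mid g\sim\mathcal{CN}(vg,I-vv^*)$. A Gaussian integral gives

$$\mathbb E[L_v^2\mid g]=\frac1{1-\|v\|^4}\exp\Bigl(\frac{2\|v\|^2|g|^2}{1+\|v\|^2}\Bigr), \tag{11}$$

so $L_v\in L^2$.

The orthonormal complex Hermite polynomials are defined by

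$$e^{t^\top a+t'^\top\bar a-t^\top t'}=\sum_{\alpha,\alpha'}\frac{t^\alpha t'^{\alpha'}}{\sqrt{\alpha!\,\alpha'!}}\,h_{\alpha,\alpha'}(a).$$

Under $L_v$, the conditional expectation of the left side given $g$ is the one-dimensional generating function at $(t^\top v,t'^\top\bar v)$. Comparing coefficients yields

$$L_v=\sum_{\alpha,\alpha'}\sqrt{\frac{|\alpha|!\,|\alpha'|!}{\alpha!\,\alpha'!}}\;v^\alpha\bar v^{\alpha'}\,h_{|\alpha|,|\alpha'|}(g)\,\overline{h_{\alpha,\alpha'}(a)}. \tag{12}$$

The terms of (12) are orthogonal. Associate with $(\alpha,\alpha')$ the index tuples whose first $|\alpha|$ entries have multiplicities $\alpha$ and whose last $|\alpha'|$ entries have multiplicities $\alpha'$. Give a tuple $(j_i)$ the weight $\prod_i|v_{j_i}|^2$. The squared norm of a term is then the total weight of its tuples.

Call a term *balanced* if $|\alpha|=|\alpha'|$. Conditioning on $(a_S,|g|)$ keeps exactly the balanced terms with all indices in $S$.

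Put $L=L_u$, and write $u^*a=\|u\|g'$ with $g'$ standard and independent of $g$. Then $|\log L|\le2\epsilon(1+|g|^2+|g'|^2)$. Hence $\mathbb EL^{\pm t}\le4e^{1/2}$ for $0\le t\le1/(4\epsilon)$, and

$$\|L\|_{L^t}\le2,\quad\|1/L\|_{L^t}\le2\qquad\text{for }3\le t\le1/(4\epsilon). \tag{13}$$

### 2) Removing the heavy terms

Call a pair $(j,l)$ *light* if $|x_jx_l|^2\le\mu/q$ or if one of its indices lies in $F$. A tuple *contains* a light pair if two of its positions form one.

We construct a nonnegative function $\tilde L=L-R+E$ of $(a_U,g)$, with $\mathbb E[\tilde L\mid g]=1$, that has two properties.

- **(P1)** $R$ is a sum of nonconstant terms of the expansion of $L$. Every balanced tuple of positive length, with indices in $[k]$, either belongs to a term of $R$ or contains a light pair.
- **(P2)** $\|R\|_{L^4}\le C\sqrt\mu$ and $\|E\|_{L^4}\le k^{-2}$.

*Setting (I).* The $q$th largest value of $|x_jx_l|^2$ is at most the average $\mu/q$ of the $q$ largest. So the pairs that are not light have total weight at most $\min\{\mu,\epsilon^4\}$.

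Let $R_d$ be the sum of the terms of $L$ with $|\alpha|=|\alpha'|=d$ whose tuples contain no light pair, and let $R=\sum_{d\ge1}R_d$. Each $R_d$ is a real polynomial of degree at most $4d$, and

$$\|R_d\|_{L^2}\le\min\{\sqrt\mu,\epsilon^2\}\,\epsilon^{2(d-1)} .$$

Put $t_0=1/(4\epsilon)=50\log k$. For $2\le t\le t_0$, hypercontractivity gives

$$\|R\|_{L^t}\le\sum_{d\ge1}t^{2d}\|R_d\|_{L^2}\le2t^2\min\{\sqrt\mu,\epsilon^2\}\le\tfrac18 .$$

By Markov's inequality, Cauchy–Schwarz and (13),

$$Q(|R|>L)\le\bigl(\|R\|_{L^{t_0}}\|1/L\|_{L^{t_0}}\bigr)^{t_0/2}\le2^{-t_0}\le k^{-32}.$$

Thus $e=(R-L)_+$ satisfies $\|e\|_{L^8}\le\|R\|_{L^{16}}\,k^{-2}\le k^{-2}/8$. Define

$$\tilde L=\frac{(L-R)_+}{1+\mathbb E[e\mid g]} .$$

Since $(L-R)_+=L-R+e$ and $\mathbb E[L-R\mid g]=1$, we have $\mathbb E[\tilde L\mid g]=1$. Moreover, $|E|\le e+(L-R)_+\,\mathbb E[e\mid g]$. Hölder's inequality gives $\|E\|_{L^4}\le4\|e\|_{L^8}\le k^{-2}$.

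*Setting (II).* Let $T=\{j\in U:|x_j|^2>\mu/\sqrt q\}$. These indices belong to the $\lceil\sqrt q\rceil$ largest entries of $x$, so $\|x_T\|^2\le\mu$. Take $\tilde L=L_{u-x_T}$ and $E=0$.

Then $R$ consists of the terms of $L$ that involve an index in $T$. All pairs in $U\setminus T$ are light, which gives (P1). The part of $R$ with $|\alpha|+|\alpha'|=N$ is a real polynomial of degree at most $2N$, with squared $L^2$ norm at most $(N+1)N\mu\,\epsilon^{2(N-1)}$. Hence

$$\|R\|_{L^4}\le\sqrt\mu\sum_{N\ge1}3^N(N+1)20^{1-N}\le C\sqrt\mu .$$

In both settings, $\Delta=\tilde L-L$ satisfies $\|\Delta\|_{L^4}\le C\sqrt\mu$.

### 3) The law $\nu$

Draw $(a_U,g)$ with $Q$-density $\tilde L$. Put $\hat w=w/\|w\|$ and $\zeta=(g-u^*a)/\|w\|$. Then draw

$$a_F\sim\mathcal{CN}(\hat w\zeta,\ I_F-\hat w\hat w^*).$$

By construction $x^*a=g$, and $g$ is standard complex Gaussian. With $L$ in place of $\tilde L$, the same procedure produces $\gamma$. Therefore $\psi=d\nu/d\gamma$ equals $\tilde L/L$, evaluated at $g=x^*a$.

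For the given set $S$, put $S'=S\cap F$ and $\rho^2=|S'|/|F|\le2r/k$.

### 4) Proof of part 1

By (13),

$$\mathbb E_\gamma(\psi-1)^2=\mathbb E[\Delta^2/L]\le\|\Delta\|_{L^4}^2\|1/L\|_{L^2}\le C\mu .$$

Under $\gamma$, the function $\psi-1$ depends only on the independent variables $a_U$ and $\zeta$. Write it as $f_0(a_U)+f_1(a_U,\zeta)$, where $f_1$ has conditional mean zero given $a_U$. Since $\mathbb E[R\mid a_U]=0$, we have $f_0=\mathbb E[E\mid a_U]$, whose $L^2$ norm is at most $k^{-2}$.

Conditioning $f_1$ on $(a_U,a_{S'})$ applies the Ornstein–Uhlenbeck operator with correlation $\rho$ in the variable $\zeta$. This operator contracts mean-zero functions by the factor $\rho$. Hence

$$\chi^2(\nu_S\,\|\,\gamma_S)\le k^{-4}+C\rho^2\mu\le C\mu r/k .$$

### 5) Proof of part 2

Now $\rho^2\le1/20$. Given $(a_U,g)$, the density of $a_{S'}$ relative to the Gaussian law is $\Phi=L_{\hat w_{S'}}(a_{S'},\zeta)$. The likelihood ratio of $(a_S,|g|)$ is therefore $\mathbb E[\tilde L\Phi\mid a_S,|g|]$. Decompose

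$$\tilde L\Phi-1=(L\Phi-R-1)+E+\Delta(\Phi-1). \tag{14}$$

We bound the squared $L^2$ norm of the conditional expectation of each term.

*First term.* The function $L\Phi$ is the density in the unperturbed model, so $\mathbb E[L\Phi\mid a_S,g]=L_{x_S}$. By (P1), the only terms that survive are balanced terms whose tuples lie in $S$ and contain a light pair. The light pairs in $S^2$ have total weight

$$\Lambda\le\frac{r^2\mu}q+\frac{4r}{k\,s(r)} .$$

Lemma 1 gives, in both settings,

$$\frac1{s(r)}\le\frac1{\sigma(rk)}\le\frac{\max\{1,rk/q\}}{\sigma(q)}\le2\mu\Bigl(1+\frac{rk}q\Bigr).$$

Thus $\Lambda\le C\mu(r^2/q+r/k)$. Since $\|x_S\|^2\le\epsilon^2+2r/k\le\frac12$, the first term contributes at most

$$\sum_{d\ge1}\binom{2d}2\Lambda\,\|x_S\|^{4(d-1)}\le C\Lambda .$$

*Second term.* By (P2), it contributes at most $k^{-4}\le\mu r/k$.

*Third term.* By (11),

$$\mathbb E[(\Phi-1)^2\mid a_U,g]\le C\rho^2(1+|\zeta|^2)e^{|\zeta|^2/10}.$$

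Under $Q$, the variable $\zeta$ is complex Gaussian with variance at most two, so the right side has $L^2$ norm at most $C\rho^2$. By Cauchy–Schwarz,

$$\mathbb E[\Delta^2(\Phi-1)^2]\le C\rho^2\|\Delta\|_{L^4}^2\le C\mu r/k .$$

The triangle inequality applied to (14) completes the proof. ∎
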